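# A Worst-Case Optimal Cutting Method for Discrete Monotone Optimization on Balanced Boxes

Claude

*Autonomous unpublished manuscript*

**Abstract.** An evaluation in a monotone optimization problem removes either everything below the evaluated point or everything above it. We ask how many such cuts are needed on an integer box with unequal sides. We give a rule for choosing the next point that works on every finite order-convex subset of $\mathbb Z^n$, and hence on any region left by earlier cuts. Its cost is at most the width of an auxiliary partial order. We compute this width for *balanced* boxes of dimension $n\ge2$: those whose two longest sides are equal, and those whose longest side is at most a small absolute constant times the Euclidean norm of the other sides. On every balanced box the minimax number of evaluations is exactly the number of points in the two middle levels, as in Hansel's theorem for the Boolean cube. This formula fails once the longest side is ten times that norm. For all unbalanced boxes we determine the cost up to a bounded number of evaluations per line parallel to the longest side.

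**Key words:** monotone optimization, generalized polyblock, evaluation complexity, Hansel's theorem, symmetric chains

## 1. Introduction

We study the discrete monotone optimization problem

$$
(P)\qquad \max\ f(x)\quad\text{s.t.}\quad g_i(x)\le b_i,\ \ i=1,\dots,m,\qquad x\in S,
$$

where $S\subset\mathbb Z^n$ is finite and the functions $f$ and $g_i$ are known only to be nondecreasing. The main case is a box

$$
X=\{x\in\mathbb Z^n\mid 0\le x_j\le a_j,\ j=1,\dots,n\},\qquad a_1\ge\dots\ge a_n\ge1,\quad n\ge2 .
$$

Redundancy allocation in a reliability network has this form, with $a_j$ the number of spare units allowed in subsystem $j$. An *evaluation* returns the values of all the functions at one point. Let $N(S)$ be the least worst-case number of evaluations of a deterministic method that finds an optimal point and the optimal value, or detects infeasibility.

Methods for monotone problems [14, 18] discard the points below a feasible point and those above an infeasible one. Sun and Li [17] make both cuts at a boundary point and store what remains as a union of subboxes, which they call a generalized polyblock. The next cut is made on the diagonal of one of these subboxes. Their scheme raises two questions. Where should one cut a region that is no longer a box? And what is the least number of cuts for a box whose sides, like those of their subboxes, are unequal?

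Put $|x|=\sum_j x_j$, $r=\sum_j a_j$ and $L_k=\{x\in X\mid |x|=k\}$. The classical lower bound is

$$
N(X)\ge W(X):=|L_{\lfloor r/2\rfloor}|+|L_{\lfloor r/2\rfloor+1}|. \tag{1}
$$

Earlier upper bounds were obtained for the equivalent problem of identifying a monotone function. Hansel [9] proved equality in (1) for the Boolean cube. Alekseev [1] treated general boxes, losing a factor logarithmic in $a_1$. Serzhantov [15, 16] gave optimal algorithms for certain classes of many-valued functions. I have not been able to consult those two papers in full, and they may contain special cases of Theorem 2(a).

Linial and Saks determined the cost on any poset up to a constant factor [13], and showed that (1) is asymptotically sharp for three-dimensional cubes [12]. Cheng, Sun and Yin [5] did the same in dimension four, leaving a constant-factor gap from dimension five on. For $n=2$ the problem is that of merging two sorted lists [11, Section 5.3.2], whose exact cost is not known in general.

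We answer the first question with a bound for every order-convex region (Theorem 1). For the second, let

$$
s=(a_2^2+\dots+a_n^2)^{1/2}.
$$

Theorem 2 shows that (1) is an equality if $a_1=a_2$, whatever the shorter sides are. It is also an equality if $a_1\le cs$ for a small absolute constant $c$, in which case no two sides need be equal. The inequality is strict if $a_1\ge10s$. Thus $s$ is, up to absolute constants, the side length at which Hansel's formula stops being true. These results count evaluations. The remaining work is polynomial in $|S|$, which can be exponential in $n$.

Section 2 proves the lemma behind the choice of cuts and recalls symmetric chains. Section 3 states the algorithm, and Section 4 determines its cost on boxes. Sections 5 and 6 contain examples and conclusions.

## 2. Preliminary Results

### 2.1. TWO-SIDED CUTS AND THIN SETS

A set $S\subset\mathbb Z^n$ is *order-convex* if it contains every integer point $z$ with $x\le z\le y$ for some $x,y\in S$. Boxes are order-convex, and both kinds of cut preserve this property. A *down-set* of $S$ is a subset containing, with each of its points, all smaller points of $S$. We write $e_j$ for the $j$th unit vector.

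**LEMMA 1.** *$N(S)$ is the least number of membership tests that always suffices to identify an unknown down-set of $S$. In particular, (1) holds.*

*Proof.* A method that identifies the feasible set must test every maximal feasible point, since deleting an untested one would be consistent with all answers. The best feasible point tested is therefore optimal.

Conversely, let $D$ be a down-set. Run an optimization method with both $f$ and the constraint function equal to the indicator of $S\setminus D$, and with right-hand side $0$. Suppose it stops while some $x$ is neither below a tested point of $D$ nor above a tested point of $S\setminus D$. Redefine the constraint function to vanish exactly below $x$ and below the tested points of $D$. Redefine $f$ to equal $1$ exactly above $x$ and above the other tested points. All answers are unchanged, but the optimal value is now $1$, so the method is incorrect. Hence a correct method identifies $D$.

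For (1), take $D=\{x\in X\mid |x|\le\lfloor r/2\rfloor\}$. Changing the membership of any one point of the two middle levels gives another down-set, so all these points must be tested. ∎

Write $x\prec y$ if $x\le y$ and the two points differ in at least two coordinates. This is a strict partial order, and

$$
x'\le x\prec y\le y'\quad\Longrightarrow\quad x'\prec y'. \tag{2}
$$

It is suggested by the use of two-dimensional faces in [9]. Call a set *thin* if it contains no pair $x\prec y$, and let $w(S)$ be the largest size of a thin subset of $S$. A *string* is a set totally ordered by $\prec$. By Dilworth's theorem [6], $w(S)$ is also the least number of strings that partition $S$.

**LEMMA 2.** *Every nonempty finite order-convex set $S$ has a point that belongs to all its largest thin subsets.*

*Proof.* Partition $S$ into $w(S)$ strings. Each largest thin set meets every string once. On each string take the lowest and the highest point that lie in some largest thin set, and call the resulting sets $A$ and $B$.

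The set $A$ is thin. Indeed, if $x\prec y$ in $A$, then a largest thin set through $x$ would meet the string of $y$ at or above $y$, which is impossible. Likewise $B$ is thin. A point of $A\cap B$ lies in every largest thin set, so it suffices to find one.

Let $Z$ consist of the integer points lying above a point of $A$ and below a point of $B$. Then $Z$ is order-convex and $A\cup B\subseteq Z\subseteq S$. Restrict the strings to $Z$. By (2), no point of $A$ has a $\prec$-predecessor in $Z$, so every string now starts in $A$. Similarly, every string ends in $B$.

We claim that if $y-d$ and $y$ are consecutive points of a string, then

$$
z\in Z\setminus A,\quad z\le y\qquad\Longrightarrow\qquad z-d\in Z. \tag{3}
$$

Put $u=y-z$, $Z^-=\{x\in Z\mid x+u\in Z\}$ and $Z^+=Z^-+u$. By order-convexity, $Z^-$ is closed downwards in $Z$ and $Z^+$ is closed upwards. The strings meeting $Z^-$ are those that start in the thin set $A\cap Z^-$. Hence $w(Z^-)=|A\cap Z^-|$. The same argument with $B$ shows that exactly $w(Z^+)$ strings meet $Z^+$. Since $Z^+$ is a translate of $Z^-$, this number is also $|A\cap Z^-|$.

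No point of $(A\cap Z^-)+u$ has a $\prec$-predecessor in $Z^+$, so a string enters $Z^+$ at each of these points. By the count just made, there are no other entry points. As $z\notin A$, the point $y=z+u$ is not an entry point. Therefore $y-d\in Z^+$, which gives (3).

Now let $x$ be the lexicographically largest point of $A$, and suppose $x\notin B$. Its string continues to a point $y=x+d$, where $d_i,d_j\ge1$ for some $i<j$. The points

$$
z^t=x+e_i-te_j,\qquad t=0,1,2,\dots,
$$

lie below $y$. They are lexicographically larger than $x$, so none is in $A$. Order-convexity gives $z^0\in Z$. If $z^t\in Z$, then $z^t-d\in Z$ by (3), and $z^t-d\le z^{t+1}\le z^t$ gives $z^{t+1}\in Z$. This contradicts the finiteness of $Z$. ∎

### 2.2. SYMMETRIC CHAINS

A *symmetric chain* of $X$ is a sequence of unit steps upwards from some level $L_k$ to $L_{r-k}$. We recall the construction of de Bruijn, Tengbergen and Kruyswijk [4], in the bracket form of Greene and Kleitman [8].

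Fix an ordering $\pi$ of the coordinates. The *word* of $z\in X$ has one *block* for each coordinate, in the order $\pi$. Block $j$ consists of $a_j-z_j$ down-steps followed by $z_j$ up-steps. The word describes a path from height $0$ to height $2|z|-r$. The *valley* of block $j$ has height

$$
v_j=\sum_{l\text{ before }j}(2z_l-a_l)-(a_j-z_j).
$$

Suppose a run of consecutive blocks leads from height $h$ to height $h'$. By this formula, reversing the order of these blocks changes each of their valley heights by

$$
v_j\ \longmapsto\ h+h'-a_j-v_j, \tag{4}
$$

and leaves the other valleys fixed.

Let $\mu=\min_jv_j\le0$. If $\mu<0$, the successor of $z$ is obtained by turning the first down-step that reaches $\mu$ into an up-step. If $\mu<2|z|-r$, its predecessor is obtained by turning the last up-step that leaves $\mu$ into a down-step. These rules partition $X$ into symmetric chains. The chain through $z$ enters or leaves $z$ in direction $i$ only if $v_i=\mu$. It does both only if $v_i<0$ and $v_i<v_j$ for all $j\ne i$.

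For $k\ge r/2$, call level $k$ *linked* if there is an injection $\varphi:L_{k+1}\to L_{k-1}$ with $\varphi(y)\prec y$ for all $y$. For $Y\subseteq L_{k+1}$ put

$$
\partial Y=\{x\in L_{k-1}\mid x\prec y\text{ for some }y\in Y\}.
$$

By Hall's theorem, level $k$ is linked if $|\partial Y|\ge|Y|$ for every $Y$.

A *wall* of $Y$ is a pair $(z,i)$ with $z+e_i\in Y$ and $z-e_i\in L_{k-1}\setminus\partial Y$. At a wall, for every $j\ne i$,

$$
z+e_j\notin Y,\qquad\text{and}\qquad z-e_j\in\partial Y\ \text{ if } z_j>0. \tag{5}
$$

In particular, $z$ determines $i$.

A *chain cover* assigns nonnegative weights to symmetric chains so that the total weight through each point is one. Let $P^-(z,i)$ be the weight of the chains containing $z-e_i$, $z$ and $z+e_i$. Let $P^+(z,i)$ be the weight of those that enter $z$ in a direction other than $i$ and do not contain $z+e_i$.

**LEMMA 3.** *Let $k\ge r/2$. If some chain cover satisfies $P^+(z,i)\ge P^-(z,i)$ for all $z\in L_k$ and all $i$, then level $k$ is linked.*

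*Proof.* The number $|\partial Y|-|Y|$ is the weight of the chains meeting $\partial Y$ but not $Y$, minus the weight of those meeting $Y$ but not $\partial Y$. By symmetry, a chain that meets $Y$ also meets $L_{k-1}$. If it misses $\partial Y$, its two steps between these levels are parallel, so it is counted by $P^-(z,i)$ at a wall. By (5), the chains counted by $P^+(z,i)$ at a wall meet $\partial Y$ and miss $Y$. No chain is counted at two walls, so

$$
|\partial Y|-|Y|\ge\sum_{\text{walls }(z,i)}\bigl(P^+(z,i)-P^-(z,i)\bigr)\ge0. \qquad ∎
$$

## 3. The Algorithm

The method keeps the whole undecided region and cuts it at a point supplied by Lemma 2.

**ALGORITHM 1**

*Step 0 (Initialization).* Set $S^1=S$ and $k=1$. There is no incumbent.

*Step 1 (Termination).* If $S^k=\emptyset$, return the incumbent, or report infeasibility if there is none.

*Step 2 (Point Selection).* Find $x^k\in S^k$ with $w(S^k\setminus\{x^k\})<w(S^k)$, and evaluate it.

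*Step 3 (Cut).* If $x^k$ is feasible, update the incumbent and set $S^{k+1}=S^k\setminus\{x\mid x\le x^k\}$. Otherwise set $S^{k+1}=S^k\setminus\{x\mid x\ge x^k\}$. Increase $k$ and go to Step 1.

**THEOREM 1.** *For every finite order-convex $S\subset\mathbb Z^n$, Algorithm 1 solves $(P)$ with at most $w(S)$ evaluations. Its remaining work is polynomial in $|S|$ and $n$.*

*Proof.* Each $S^k$ is order-convex, so Lemma 2 provides the point in Step 2. Both outcomes remove $x^k$, and hence $w(S^{k+1})<w(S^k)$. Every removed point is infeasible or no better than the incumbent. Finally, a least partition into strings is found by a maximum bipartite matching, so Step 2 needs at most $|S|+1$ matching computations. ∎

*Remark 1.* The algorithm can take over after any other method, such as a local search, has made its cuts. It then needs at most $w(S)$ further evaluations, where $S$ is the region left undecided.

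*Remark 2.* For a continuous problem, apply the algorithm to a grid of mesh $\eta$. For each maximal feasible grid point $\alpha$, evaluate $f$ at $\beta=\alpha+(\eta,\dots,\eta)$, truncated to the domain. Every feasible point lies below some such $\beta$. The $\alpha$ with the largest $f(\beta)$ is therefore $\eta$-optimal in the sense of [17]. Our optimality claims concern only the discrete problem.

## 4. Complexity on Boxes

Let $\Lambda=\prod_{j\ge2}(a_j+1)$ be the number of lines of $X$ parallel to its longest side. Each such line meets two levels in at most two points, so $W(X)\le2\Lambda$.

**THEOREM 2.** *There are absolute constants $c,C>0$ such that the following hold for every box with $n\ge2$ and $a_1\ge\dots\ge a_n\ge1$.*

*(a) If $a_1=a_2$ or $a_1\le cs$, then*

$$
N(X)=w(X)=W(X),
$$

*and Algorithm 1 is worst-case optimal.*

*(b) If $a_1\ge cs$, then*

$$
\log_2\frac{a_1}{s}-1.26\ \le\ \frac{N(X)}{\Lambda}\ \le\ \log_2\frac{a_1}{s}+C.
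$$

*In particular, $N(X)>W(X)$ if $a_1\ge10s$.*

For part (a) we show that every level $k\ge r/2$ is linked.

### 4.1. LEVELS ABOVE THE MIDDLE

**LEMMA 4.** *Let $k>r/2$. If $a_1=a_2$ or $2k-r\ge a_1$, then level $k$ is linked.*

*Proof.* Give weight $1/2$ to the chains of an ordering and weight $1/2$ to those of its reverse. By (4), the two sets of valley heights of $z\in L_k$ satisfy

$$
v_j+\bar v_j=2k-r-a_j .
$$

Suppose the first chain through $z$ both enters and leaves in direction $i$, while the second uses direction $i$ at $z$ at least once. Then $v_i<v_j$ and $\bar v_i\le\bar v_j$ for all $j\ne i$, so $a_i>a_j$ for all $j\ne i$. Also $v_i<0$ and $\bar v_i\le0$, so $2k-r<a_i$. Together these contradict the hypothesis.

Since $k>r/2$, both chains do enter $z$. Thus whenever one is counted by $P^-(z,i)$, the other is counted by $P^+(z,i)$. Lemma 3 applies. ∎

### 4.2. THE MIDDLE LEVEL

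This argument fails at $k=r/2$, where a chain may be a single point. We use all cyclic orderings instead, together with a reflection argument.

**LEMMA 5.** *If $a_1=a_2$ and $r$ is even, then level $k=r/2$ is linked.*

*Proof.* In this proof orderings are cyclic and words are read around a circle.

*Pairs.* Fix an ordering $\pi$. In the word of $x\in L_{k-1}$, match each up-step with the first later step that returns to its starting height. Two down-steps remain unmatched. A down-step that directly follows an unmatched one is itself unmatched. Turning both into up-steps therefore gives the word of a point $y\in L_{k+1}$ with $y\ge x$. The matched steps stay the same, so $x\mapsto y$ is injective. It is a bijection because the two levels have equal size.

Call $(x,y)$ a *$\pi$-pair*, and call the points of $L_k$ between $x$ and $y$ its *midpoints*. There are two midpoints if $x\prec y$. Otherwise the pair is $(z-e_i,z+e_i)$ and the two unmatched steps are adjacent. In that case the word of $z$ has $v_i<v_j$ for all $j\ne i$.

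*Credits.* The word of $z\in L_k$ is a closed path. Put

$$
h_j=v_j-\min_l v_l,\qquad R_\pi(z)=\max_j(h_j+a_j).
$$

Each $\pi$-pair gives one unit of *credit* to its midpoint with the larger value of $R_\pi$. A tie splits the unit equally, and a sole midpoint receives all of it.

An *excursion* is the part of the path between successive visits to its minimum. Suppose an excursion has its first step in block $p$ and its last step in block $q$. Turning the first step into a down-step leaves exactly these two steps unmatched. Hence $(z-e_p,z+e_q)$ is a $\pi$-pair.

If $p\ne q$, its other midpoint is $z'=z-e_p+e_q$. Passing from $z$ to $z'$ lowers valleys $p$ and $q$ by one, and lowers the valleys of the blocks strictly inside the excursion by two. The minimum falls by one. Therefore

$$
h_j(z')-h_j(z)=
\begin{cases}
-1,&\text{block }j\text{ strictly inside the excursion},\\
0,&j\in\{p,q\},\\
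+1,&\text{otherwise}.
\end{cases} \tag{6}
$$

*Reduction to one wall.* Fix $Y\subseteq L_{k+1}$. Call a pair $(x,y)$ *good* if $x\in\partial Y$ and $y\notin Y$, and *bad* if $x\notin\partial Y$ and $y\in Y$. For every $\pi$, the number of good $\pi$-pairs minus the number of bad ones is $|\partial Y|-|Y|$. Every bad pair is $(z-e_i,z+e_i)$ for a wall $(z,i)$. It therefore suffices to prove the following at each wall: summed over all orderings, the credit that $z$ receives from good pairs is at least the number of bad pairs through $z$.

Fix a wall $(z,i)$ and write every ordering with $i$ first. Put

$$
H_j=v_j-v_i,\qquad T_j=H_j+a_j,\qquad M=\max_jT_j .
$$

Call $\pi$ *straight* if $H_j>0$ for all $j\ne i$. Only straight orderings have a bad pair through $z$. Since $a_1=a_2$, some $j\ne i$ has $a_j\ge a_i$, so a straight ordering has $M\ge a_i+1$. Let $\gamma(\pi)$ be the credit that $z$ receives from good pairs of the reversed ordering $\bar\pi$. We must show that $\sum_\pi\gamma(\pi)$ is at least the number of straight orderings.

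*Two estimates.* Suppose $M>a_i$, and let $p$ and $q$ be the first and last indices in $\pi$ with $T_j=M$. Neither is $i$. Call the indices strictly between them *central*. By (4), the word of $z$ for $\bar\pi$ has

$$
h_j=M-T_j,\qquad h_j+a_j=M-H_j .
$$

Its excursion through valley $i$ starts in block $p$ and ends in block $q$. The corresponding pair is good by (5). If $p=q$, its whole credit goes to $z$. If $p\ne q$, the indices whose $h_j$ rises in (6) are exactly the central ones. We obtain two estimates.

(i) *If $M>a_i$ and no central index minimizes $H_j$, then $\gamma(\pi)\ge1/2$.* Indeed, (6) gives $R_{\bar\pi}(z')\le R_{\bar\pi}(z)$.

(ii) *If $\pi$ is straight and no central index has $H_j=1$, then $\gamma(\pi)\ge1$.* Here $R_{\bar\pi}(z)=M$ is attained only at $i$, and (6) gives $R_{\bar\pi}(z')=M-1$.

Call a straight ordering *exceptional* if some central index has $H_j=1$. By (i), such an ordering has $\gamma\ge1/2$. It remains to map the exceptional orderings injectively to nonstraight orderings that satisfy (i).

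*Reflection.* Let $\pi$ be exceptional and let $j$ be central with $H_j=1$. Write $\pi=(i,U,j,V)$, so that $p\in U$ and $q\in V$. Measure heights from valley $i$. The sums of the starting and ending heights of the runs $U$ and $V$ are, respectively,

$$
\alpha_j=z_i+1+a_j-z_j,\qquad \beta_j=1+z_j+a_i-z_i .
$$

Since $M\ge a_i+1$ and $M\ge T_j=a_j+1$, we have $\alpha_j+\beta_j\le2M$.

If some central $j$ has $H_j=1$ and $\alpha_j\le M$, take the last such $j$ and reverse $U$. Otherwise take the first central $j$ with $H_j=1$, which has $\beta_j\le M$, and reverse $V$. Call the result $\pi^*$, and mark its quantities with an asterisk.

In the first case, (4) gives

$$
H_p^*=\alpha_j-M\le0,\qquad T_l^*=\alpha_j-H_l<M\quad(l\in U),
$$

while nothing changes outside $U$. Thus $\pi^*$ is not straight, and $M^*=T_q=M$. All indices with $T_l^*=M$ lie in the run $(j,V)$, on which $H^*>0$. So $\pi^*$ satisfies (i). The second case is symmetric.

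Finally we recover $\pi$ from $\pi^*$. There is at least one index $l\ne i$ with $H_l^*\le0$. All such indices precede the maximizers of $T^*$ in the first case and follow them in the second, so the case is determined. In the first case, $q$ is the last maximizer of $T^*$, and $j$ is the last index before $q$ with $H_j^*=1$ and $\alpha_j\le M^*$. In the second, $p$ is the first maximizer, and $j$ is the first index after $p$ with $H_j^*=1$. Reversing the same run again gives $\pi$. ∎

### 4.3. BOXES WITHOUT A LONG SIDE

When $a_1>a_2$, the chains of every ordering run in direction $1$ near the centre of the box. To avoid this, we randomize their lengths.

We use two published facts. First, the level sizes of a box are symmetric and log-concave, and some random maximal chain is uniformly distributed on every level [2, 10]. These results are collected in [7, Section 2], where related flows on cubes are studied. Second, log-concave sequences that are asymptotically normal, with variance tending to infinity, also obey the local limit theorem [3].

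**LEMMA 6.** *There is an absolute constant $c>0$ such that, if $a_1\le cs$, every level $k$ with $0\le2k-r<a_1$ is linked.*

*Proof.* For any box, let $\nu(t)$ be the size of the level at signed distance $t$ from the middle. Truncate its random maximal chain to the levels from $-\lambda$ to $\lambda$, and give these truncations total weight $\nu(\lambda)-\nu(\lambda+1)$. The weights telescope, so this is a chain cover. The half-length $\lambda$ of the random chain through a point at level $t$ satisfies

$$
\Pr(\lambda\ge u)=\nu(u)/\nu(t),\qquad u=|t|,\ |t|+1,\dots \tag{7}
$$

Now give the coordinates of $X$ independent uniform labels $1,2,3$. This writes $X$ as a product of three boxes. Cover each as above, and partition every product of three chains by the rule of Section 2.2, in the order $1,2,3$. Multiplying weights and averaging over labels gives a chain cover of $X$.

Fix $z\in L_k$ and a direction $i$. Let $t_1,t_2,t_3$ be the signed levels of $z$ in the three boxes. Given the labels, the half-lengths $\lambda_1,\lambda_2,\lambda_3$ are independent with laws (7). The three valley heights are

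$$
v_l=2\sum_{l'<l}t_{l'}+t_l-\lambda_l .
$$

Let $E$ be the event that the label of $i$ minimizes $v_l$. The chain uses direction $i$ at $z$ only on $E$. Since $k\ge r/2$, it fails to enter $z$ only if $\min_l v_l=0$, which forces $\lambda_1=|t_1|$. Hence

$$
P^+(z,i)-P^-(z,i)\ge1-2\Pr(E)-\Pr(\lambda_1=|t_1|). \tag{8}
$$

We show that the right side tends to $1/3$ along every sequence of boxes, levels, points and directions with $a_1/s\to0$. The existence of $c$ then follows from Lemma 3.

Let $\sigma^2=\sum_j a_j(a_j+2)/12$ be the variance of $|x|$ for $x$ uniform on $X$. Then $a_1=o(\sigma)$. The part of $\sigma^2$ carried by one label has mean $\sigma^2/3$ and variance $O(a_1^2\sigma^2)$. Each $t_l$ has mean $O(a_1)$ and variance at most $\sum_j a_j^2/4\le3\sigma^2$.

Fix $K>0$. By Chebyshev's inequality, with probability $1-O(K^{-2})-o(1)$ all three boxes have variance $(1/3+o(1))\sigma^2$ and all $|t_l|\le K\sigma$. Changing the label of $i$ changes these quantities by only $o(\sigma^2)$ and $o(\sigma)$. We may therefore require the bounds for all three labels of $i$.

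Take any sequence of labellings of the other coordinates that satisfy these bounds, and pass to a subsequence with $t_l/\sigma\to\tau_l$. Lindeberg's theorem, the local limit theorem and (7) show that the $\lambda_l/\sigma$ converge in law to independent variables with tails

$$
\exp\bigl(-\tfrac32(u^2-\tau_l^2)\bigr),\qquad u\ge|\tau_l|.
$$

These laws have no atoms and do not depend on the label of $i$. So the conditional probability that $v_l$ is minimal tends to a number $\theta_l$ that does not depend on that label, and $\theta_1+\theta_2+\theta_3=1$. Averaging over the label of $i$, the conditional probability of $E$ tends to $1/3$. That of $\lambda_1=|t_1|$ tends to $0$.

Every sequence of such labellings has a subsequence with these limits, so the convergence is uniform over them. Letting $K\to\infty$ gives the stated limit in (8). ∎

### 4.4. PROOF OF THEOREM 2

Take $c$ from Lemma 6.

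(a) By Lemmas 4–6, every level $k\ge r/2$ is linked. The reflection $x\mapsto(a_1,\dots,a_n)-x$ gives corresponding injections $L_{k-1}\to L_{k+1}$ for $k\le r/2$. Use the first injections on the points above the two middle levels, and the second on the points below them. This partitions $X$ into strings, each containing exactly one point of the two middle levels. Hence $w(X)\le W(X)$. Theorem 1 and (1) now give $N(X)=w(X)=W(X)$.

(b) For the upper bound put $b=\max(a_2,\lfloor cs\rfloor)\le a_1$. Keep only the values

$$
x_1=\lfloor t(a_1+1)/(b+1)\rfloor,\qquad t=0,\dots,b .
$$

The resulting grid is isomorphic to a box covered by (a), so its feasible set is identified with at most $2\Lambda$ evaluations. On each of the $\Lambda$ lines, the undecided points then lie in a single gap. Bisection settles them with at most

$$
\Bigl\lceil\log_2\frac{a_1+1}{b+1}\Bigr\rceil\le\log_2\frac{2a_1}{cs}+1
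$$

further evaluations per line.

For the lower bound, let $\rho_t$ be the proportion of the lines on which $x_2+\dots+x_n=t$. Choose consecutive integer intervals $I_0,I_1,\dots$ in $[0,a_1]$, in decreasing order, such that $I_t$ has length $\lfloor\rho_ta_1\rfloor$ and neighbouring intervals share an endpoint. On each line of level $t$, take an initial segment whose number of points is any element of $I_t$. Every such choice is a down-set, and $I_t$ contains at least $\rho_ta_1$ integers. A membership test has two outcomes, so Lemma 1 gives

$$
N(X)\ge\Lambda\sum_t\rho_t\log_2(\rho_ta_1)=\Lambda(\log_2a_1-\mathcal H),
$$

where $\mathcal H$ is the entropy of $(\rho_t)$ in bits.

This distribution has variance at most $s^2/4$. Adding an independent uniform variable on $[0,1]$ gives a density with differential entropy $\mathcal H$ and variance at most $s^2/3$. The normal density maximizes entropy for a given variance, so

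$$
\mathcal H\le\tfrac12\log_2(2\pi e s^2/3)<\log_2s+1.26 .
$$

This proves the lower bound. If $a_1\ge10s$, it gives $N(X)>2\Lambda\ge W(X)$. ∎

## 5. Illustrative Examples

**EXAMPLE 1.** Consider five subsystems that admit at most $4,4,3,2,1$ spare units. There are $600$ designs, and the level sizes are

$$
1,\ 5,\ 14,\ 29,\ 49,\ 70,\ 86,\ 92,\ 86,\ 70,\ 49,\ 29,\ 14,\ 5,\ 1 .
$$

By Theorem 2(a), exactly $92+86=178$ evaluations are necessary and sufficient in the worst case. Separate staircase searches of the $24$ planes of size $5\times5$ give the bound $24\cdot9=216$.

**EXAMPLE 2.** Cubes are a special case of Theorem 2(a). With $q$ points on each side, the cost is $\lfloor3q^2/2\rfloor$ for $n=3$ and $\frac{115}{96}q^4+O(q^3)$ for $n=5$. The upper bounds in [12] and [5] are $3q^2/2+O(q\log q)$ and $\frac54q^4+O(q^3)$, respectively.

**EXAMPLE 3.** The identity $w(X)=W(X)$ can fail when the two longest sides differ by one. For sides $(2,1,1)$ we have $W(X)=7$. The four points of $L_2$, together with

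$$
(2,1,0),\quad(2,0,1),\quad(0,1,0),\quad(0,0,1),
$$

form a thin set of size $8$. Nor is Theorem 1 sharp on every region: a segment parallel to an axis is thin, but bisection solves it with logarithmically many evaluations.

## 6. Conclusions

Every finite order-convex region has a point at which both possible cuts reduce the largest size of a thin set. Cutting at such points gives a method that is exactly minimax on balanced boxes. Hansel's formula thus extends to unequal sides for as long as $a_1\le cs$, and it fails for $a_1\ge10s$.

Two questions remain. The constant $c$ comes from a limit argument and is not explicit, and the condition $a_1\le cs$ can hold only when $n>c^{-2}$. Also, for $a_1>\max(a_2,cs)$ we determine the cost only to within $O(\Lambda)$. An exact answer there would include the optimal merging problem.
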